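# On the Existence of Empirical Saddle Points: Sharp Duality Gap Bounds for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical saddle point (ESP) is the basic estimator for stochastic minimax problems. When the losses are nonconvex-strongly-concave (NC-SC), its existence is usually assumed. We ask whether it exists, and by how much it can fail to. We exhibit a fixed problem with smooth losses and a strongly-convex-strongly-concave quadratic population objective on which no sample, of any size, has a saddle point. We then determine the worst-case difference between the min-max and max-min values of the empirical objective. Suppose that the population objective is strongly convex, the condition number is fixed, the primal and dual dimensions are $d$ and $m$, and $n\gtrsim d+\log(1/\delta)$. At confidence $1-\delta$, this difference has order
$$\frac1n\min\Big\{\frac{d+\log(1/\delta)}{n},\ e^{-\Theta(n/(d+m))}\Big\}.$$
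Localized uniform convergence gives only $O(1/n)$, which we show is unimprovable under the Polyak-Łojasiewicz condition alone. Our bound needs neither Hessian continuity nor a low-noise condition. It implies that gradient descent ascent (GDA) approaches the global empirical optimum at a linear rate, down to an error of the same order, and this error is unavoidable for GDA.

## 1 Introduction

Adversarial training, robust optimization and policy evaluation all lead to games in which one player minimizes and the other maximizes an expected loss. In practice the expectation is replaced by a sample average, and one looks for a saddle point of the resulting empirical game.

If every loss is convex-concave, the minimax theorem supplies such a point. Recent statistical theory allows losses that are nonconvex in the primal variable and puts the curvature assumption on the population objective. In this setting Zhu, Li and Liu [2024] prove localized generalization bounds for primal gradients. Their first application, their Theorem 4, begins by supposing that the empirical saddle point exists.

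This paper examines that supposition. *If the population game is strongly-convex-strongly-concave, does the empirical game have a saddle point once the sample is large? If not, how far apart are its min-max and max-min values?*

The first answer is no. The second depends on the dimension of the dual variable, which does not appear in the gradient bounds of Zhang et al. [2022] or Zhu et al. [2024]. The empirical best response can record which points were sampled, and a loss can use that record to create negative curvature in the primal variable. The best response is also stable, which confines this effect to a region far smaller than the statistical error.

We make three contributions.

- We prove a high-probability bound of order $(d+\log(1/\delta))/n^2$ on the empirical duality gap in every dual dimension, with no factor of $\log n$. The bound becomes exponentially small in low dimension. The proof localizes at the empirical solution instead of the population solution.
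- We prove a lower bound that matches in $n$, $d$, $m$ and $\delta$, up to the leading constant and the constant in the exponent. If strong convexity is weakened to the Polyak-Łojasiewicz (PL) condition, we show that the gap can be of order $1/n$.
- We apply these results to ESP and GDA. An exact ESP can be absent for every sample, but every empirical stationary point is a stable approximate saddle point. GDA converges linearly to an accuracy of the same order as the gap bound, and in the worst case no further.

Sections 2 and 3 cover earlier work and the setting. Section 4 states the gap bounds, Section 5 gives the applications, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Empirical saddle points.** Shapiro [2008] studies the asymptotics of the optimal value of sampled minimax programs. For convex-concave losses, Zhang et al. [2021] and Pirau [2023] bound the population risk of the ESP, and Lei et al. [2021] treat stochastic gradient methods. The primal-dual risks in these finite-sample results evaluate the *population* objective at a learned point. Our quantity belongs to the *empirical* game, and it is zero for convex-concave losses [Sion, 1958].

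**Uniform convergence and landscapes.** Zhang et al. [2022] prove uniform convergence of primal gradients in NC-SC problems. Zhu et al. [2024] localize it at the population solution, using the framework of Xu and Zeevi [2020]. Mei et al. [2018] transfer curvature from population risk to empirical risk, assuming Lipschitz Hessians and more samples than parameters. Jin et al. [2018] study optimization when sampling creates shallow local minima. For nonsmooth losses, Tian and Royset [2025] show that uniform laws for subdifferentials fail, and Wang et al. [2026] show that benign landscapes need not transfer. Our nonexistence example can be viewed as a second-order relative of these failures. We know of no earlier sharp estimate of the scale on which empirical convexity fails.

**Stability and memorization.** Uniform stability [Bousquet and Elisseeff, 2002] gives dimension-free generalization bounds, including high-probability ones [Bousquet et al., 2020]. Remark 3 explains why these do not give our rate. Our lower bound borrows two ideas from stochastic convex optimization: exponentially many candidate directions [Feldman, 2016], and encoding the sample in the learned parameter [Schliserman et al., 2024]. It also uses region growing [Leighton and Rao, 1999], in the manner of Ramsey partitions [Mendel and Naor, 2007], and a random coin-weighing matrix [Erdős and Rényi, 1963].

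## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets with nonempty interior, where $d,m\ge1$. Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathbb P$ on $\mathcal Z$. For a loss $f$, put
$$F(x,y)=\mathbb E f(x,y;z),\qquad F_S(x,y)=\frac1n\sum_{i=1}^n f(x,y;z_i).$$
The primal empirical function is $\Phi_S(x)=\max_{y\in\mathcal Y}F_S(x,y)$, and $y_S(x)$ denotes the maximizer. Norms without a subscript are Euclidean, and $B(x,r)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants. Probability spaces are taken to be complete.

**Definition 1 (Empirical duality gap).**
$$\operatorname{Gap}_S=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F_S(x,y)-\max_{y\in\mathcal Y}\min_{x\in\mathcal X}F_S(x,y).$$

An ESP is a pair $(\hat x,\hat y)$ with $F_S(\hat x,y)\le F_S(\hat x,\hat y)\le F_S(x,\hat y)$ for all $x,y$. By compactness, one exists exactly when $\operatorname{Gap}_S=0$.

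**Assumption 1 (NC-SC losses).** For every $z$, the gradient of $f(\cdot,\cdot;z)$ is $\beta$-Lipschitz on $\mathcal X\times\mathcal Y$, and $f(x,\cdot;z)$ is $\mu$-strongly concave for every $x$. We write $\kappa=\beta/\mu$.

**Assumption 2 (Bounded gradient noise).** There is $\sigma>0$ with $\|\nabla f(x,y;z)-\nabla F(x,y)\|\le\sigma$ for all $x,y,z$.

**Assumption 3 (Population strong convexity).** $F(\cdot,y)$ is $\mu$-strongly convex for every $y$.

**Remark 1.** Assumption 2 follows from the usual Lipschitz assumption on the losses. Assumption 3 concerns only the expectation, so individual losses may be nonconvex in $x$. Convex averages of nonconvex losses are a standard model in minimization [Shalev-Shwartz, 2016].

Let $N_{\mathcal X}(x)$ be the normal cone, and set
$$\operatorname{res}_S(x)=\operatorname{dist}\big(0,\nabla\Phi_S(x)+N_{\mathcal X}(x)\big).$$
At interior points this is $\|\nabla\Phi_S(x)\|$. We call $x$ *stationary* if $\operatorname{res}_S(x)=0$. Every minimizer of $\Phi_S$ is stationary.

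We measure curvature by the remainder
$$b(x,x',y;z)=f(x',y;z)-f(x,y;z)-\langle\nabla_xf(x,y;z),x'-x\rangle .$$
Write $b_S$ for its sample average and $\bar b$ for its expectation. Assumption 3 says that $\bar b(x,x',y)\ge\frac\mu2\|x-x'\|^2$.

**Definition 2 (Nonconvexity radius).** An ordered pair $(x,x')\in\mathcal X^2$ is *bad* if at least one of its points is stationary and
$$b_S(x,x',y_S(x))<\tfrac\mu4\|x-x'\|^2 .$$
The nonconvexity radius $\rho_S$ is the supremum of $\|x-x'\|$ over bad pairs, and is $0$ if there are none.

## 4 Localization at Empirical Solutions and Duality Gap Bounds

We begin with the upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\delta\in(0,1/2]$ and $d_\delta=d\log(2\kappa)+\log(1/\delta)$, and suppose $n\ge C\kappa^3d_\delta$. With probability at least $1-\delta$,*
$$\rho_S^2\le\bar\rho^{\,2}:=\frac{C\kappa\sigma^2}{\mu^2n}\min\left\{\frac{\kappa^3d_\delta}{n},\ \exp\Big(-\frac{cn}{\kappa^3(d+m)}\Big)\right\},$$
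*and consequently*
$$\operatorname{Gap}_S\le\frac{C\kappa^2\sigma^2}{\mu n}\min\left\{\frac{\kappa^3d_\delta}{n},\ \exp\Big(-\frac{cn}{\kappa^3(d+m)}\Big)\right\}.$$

**Remark 2.** Existing tools give the following bound. Let $(x^*,y^*)$ be the population saddle point, and let $x_0$ minimize $F_S(\cdot,y^*)$. By Lemma 1 in Appendix A,
$$\operatorname{Gap}_S\le\Phi_S(x_0)-F_S(x_0,y^*)\le\frac1{2\mu}\Big(\|\nabla_y(F_S-F)(x^*,y^*)\|+\beta\|x_0-x^*\|\Big)^2 .$$
Localized uniform convergence [Xu and Zeevi, 2020; Zhu et al., 2024] makes the right side $O(1/n)$ for interior solutions once $n\gtrsim d$. This route cannot do better, because the empirical and population solutions are typically $n^{-1/2}$ apart.

Theorem 1 gains at least a factor of order $d/n$. Its sample size condition does not involve $m$. That condition scales as $\kappa^3\log(2\kappa)$, compared with $\kappa^6$ in Theorem 3 of Zhu et al. [2024], whose curvature and noise assumptions are weaker than ours.

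**Remark 3.** The difficulty is that $y_S(x)$ depends on the sample and lies in a space too large to cover. It is uniformly stable at level $1/n$. However, the stability term in Bousquet et al. [2020] is proportional to $\log n\cdot\log(1/\delta)$. After a union bound over $e^{O(d)}$ directions, this leads at best to a gap of order $d^2\log^2n/n^2$, which exceeds $1/n$ when $d\ge\sqrt n$.

We instead delete a random set of $q$ sample points. With constant conditional probability, this moves the best response by only $O(\sqrt q/n)$. The deleted points then form an independent test set for curvature near the solution computed without them. As in the symmetrization argument of Vapnik and Chervonenkis [1971], constant conditional probability is enough to obtain an exponential tail. Taking $q\asymp\kappa^2d_\delta$ gives the first term of the minimum.

Both terms are necessary.

**Theorem 2.** *Let $n,d,m\ge1$, $\delta\in(0,1/2]$, $\mu,\sigma>0$ and $\beta\ge900\mu$. There is a problem satisfying Assumptions 1–3, with $F$ quadratic, such that with probability at least $\delta$,*
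$$\operatorname{Gap}_S\ge\frac{c\,\sigma^2}{\mu n}\min\left\{\frac{d+\log(1/\delta)}{n},\ \exp\Big(-\frac{68n}{d+m}\Big)\right\}.\tag{1}$$

**Remark 4.** Fix $\mu$, $\sigma$, $\delta$ and $\kappa\ge900$, and let $n/d$ be large. Theorems 1 and 2 give the following picture of the worst-case gap.

- It is $\Theta(d/n^2)$ whenever $m\ge68n/\log(n/d)$.
- It is smaller by at least a further factor of order $d/n$ when $d+m$ is below a small multiple of $n/\log(n/d)$.
- It is $e^{-\Theta(n)}$ when both dimensions are fixed.

For fixed $d$, the transition occurs at $m\asymp n/\log n$. This is the number of weighings needed to identify an arbitrary subset of $n$ coins. In the proof, the coordinates of the best response act as the weighings.

Zhu et al. [2024] work under the $x$-side PL condition
$$F(x,y)-\min_{x'}F(x',y)\le\frac1{2\mu_x}\|\nabla_xF(x,y)\|^2\quad\text{for all }x,y.$$
For their risk bounds it serves as well as strong convexity. For the duality gap it does not.

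**Theorem 3.** *For every $n$ there is a problem with $d=m=1$ that has the following properties. Assumptions 1 and 2 hold with $\mu=1$, $\sigma=2$ and an absolute constant $\beta$. The $x$-side PL condition holds with $\mu_x=1/4$, and $F$ has a unique saddle point, which is interior. With probability at least $0.3$, $\operatorname{Gap}_S\ge c/n$.*

**Remark 5.** The population objective in Theorem 3 also grows quadratically around its solution. Thus the $O(1/n)$ estimate of Remark 2 is the best that growth conditions around the population solution can give.

## 5 Application

### 5.1 Empirical Saddle Point

The problem in Theorem 2 depends on $n$. The next one does not.

**Theorem 4.** *There is a problem with $d=m=1$ and $F$ quadratic, satisfying Assumptions 1–3, such that for every $n\ge1$ and every $S\in\mathcal Z^n$, the function $F_S$ has no saddle point.*

**Remark 6.** No sample size therefore guarantees existence under these assumptions. This does not contradict Theorem 4 of Zhu et al. [2024], whose proof uses only that $\nabla\Phi_S$ vanishes at the solution. The next result shows that stationary points are a good substitute for the ESP.

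**Theorem 5.** *On the event of Theorem 1, the following hold for every stationary point $\hat x$, with $\hat y=y_S(\hat x)$.*

1. *$\max_yF_S(\hat x,y)-\min_xF_S(x,\hat y)\le\beta\bar\rho^{\,2}/2$, and every other stationary point lies within $\bar\rho$ of $\hat x$.*
2. *If $S'$ differs from $S$ in one point and $\hat x'$ is stationary for $S'$, then $\|\hat x-\hat x'\|\le\max\{\bar\rho,\,8\kappa\sigma/(\mu n)\}$.*
3. *Suppose also that $\nabla^2_{xx}f(\cdot,y;z)$ exists and is $H$-Lipschitz in $x$ for all $y,z$. If $H\bar\rho<\mu/2$ and $B(\hat x,2\bar\rho)\subset\mathcal X$, then $(\hat x,\hat y)$ is the unique ESP.*

**Remark 7.** Any two methods that reach stationarity on the same data agree to within $O(\sqrt{d_\delta}/n)$. For $n\gg d_\delta$ this is far below the statistical error $n^{-1/2}$. Part 3 allows $H$ to grow like $n/\sqrt{d_\delta}$. It needs no bound on $m$ and no continuity of the Hessian in $y$.

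### 5.2 Gradient Descent Ascent

We use the two-timescale step sizes of Lin et al. [2020], as Zhu et al. [2024] do, and write $\Pi$ for Euclidean projection.

> **Algorithm 1 (Two-timescale GDA).** Start from $(x_0,y_0)\in\mathcal X\times\mathcal Y$. With $\eta_x=1/(16(\kappa+1)^2\beta)$ and $\eta_y=1/\beta$, repeat
> $$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_x\nabla_xF_S(x_t,y_t)\big),\qquad y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\eta_y\nabla_yF_S(x_t,y_t)\big).$$

Stochastic GDA (SGDA) replaces $F_S$ in each step by the loss at one sample point.

**Theorem 6.** *On the event of Theorem 1, for every starting point and every $T\ge0$, Algorithm 1 satisfies*
$$\Phi_S(x_T)-\min\Phi_S\le e^{-T/(1026\kappa^3)}\,V_0+\beta\bar\rho^{\,2},$$
*where $V_0=\Phi_S(x_0)-\min\Phi_S+\mu\|y_0-y_S(x_0)\|^2$.*

**Theorem 7.** *For the parameters of Theorem 2, there is a problem satisfying Assumptions 1–3 on which the following holds with probability at least $\delta$. For GDA and SGDA started at the origin, with any step sizes and for every $T$, the error $\Phi_S(x_T)-\min\Phi_S$ is at least the right side of (1).*

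**Remark 8.** For NC-SC objectives, Lin et al. [2020] guarantee approximate stationarity. The linear rates of Yang et al. [2020] need a PL condition on the objective being optimized. The example in Theorem 7 has a spurious local minimum, so $\Phi_S$ does not inherit that condition from the population. Zhu et al. [2024] control the empirical primal value by assuming that every loss is strongly convex.

Theorem 6 needs only population convexity. It reaches global empirical accuracy $O(d_\delta/n^2)$ in $O(\log n)$ iterations when the other parameters are fixed.

| Source | Curvature in $x$ | Further condition | $\operatorname{Gap}_S$ |
|---|---|---|---|
| Sion [1958] | every loss convex | none | $0$ |
| Localized convergence (Remark 2) | $F$ strongly convex | interior solutions | $O(1/n)$ |
| Theorem 3 | $F$ satisfies PL | $d=m=1$ | $\Omega(1/n)$ |
| Theorem 1 | $F$ strongly convex | any $m$ | $O(d/n^2)$ |
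| Theorems 1, 2 | $F$ strongly convex | $m\ge68n/\log(n/d)$ | $\Theta(d/n^2)$ |
| Theorems 1, 2 | $F$ strongly convex | $d,m$ fixed | $e^{-\Theta(n)}$ |
| Theorem 5 | $F$ strongly convex | $H\bar\rho<\mu/2$, $B(\hat x,2\bar\rho)\subset\mathcal X$ | $0$ |

*Table 1: Worst-case orders for $n\gtrsim d$, with $\mu,\sigma,\delta$ and a sufficiently large $\kappa$ fixed.*

## 6 Conclusion

A strongly-convex-strongly-concave population game does not guarantee an empirical saddle point at any sample size. The empirical duality gap is nevertheless $O(d/n^2)$. This order is attained when the dual variable has enough coordinates to record the sample, and the gap is exponentially small in fixed dimension. The same quantity is the worst-case accuracy of GDA on the empirical problem.

We have not determined the optimal dependence on $\kappa$, and our lower bound requires $\kappa\ge900$. We also assume bounded gradient noise everywhere. It remains open whether a Bernstein condition at the population solution, as used by Zhu et al. [2024], is enough.

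## References

- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018. arXiv:1706.02235.
- K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
- Y. Lei, Z. Yang, T. Yang, Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.
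- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
- J. Mycielski. Independent sets in topological algebras. *Fund. Math.*, 1964.
- V. Pirau. Fast convergence of sample-average approximation for saddle-point problems. arXiv:2312.07998, 2023.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.
- S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. *ICML*, 2016.
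- A. Shapiro. Asymptotics of minimax stochastic programs. *Statist. Probab. Lett.*, 2008.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- L. Tian, J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
- Y. Xu, A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv preprint, 2020.
- J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.
- J. Zhang, M. Hong, M. Wang, S. Zhang. Generalization bounds for stochastic saddle point problems. *AISTATS*, 2021.
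- S. Zhang, Y. Hu, L. Zhang, N. He. Uniform convergence and generalization for nonconvex stochastic minimax problems. arXiv:2205.14278, 2022.
- B. Zhu, S. Li, Y. Liu. Towards sharper risk bounds for minimax problems. *IJCAI*, 2024. arXiv:2410.08497.

## A Additional definitions and lemmata

For a nonempty $I\subset\{1,\dots,n\}$, define $F_I$, $\Phi_I$, $y_I$ and $b_I$ as for $S$, using only $(z_i)_{i\in I}$.

**Lemma 1 (Best responses).**

(a) *[Lin et al., 2020] Under Assumption 1, $y_I$ is $\kappa$-Lipschitz, and $\nabla\Phi_I(x)=\nabla_xF_I(x,y_I(x))$ is $2\kappa\beta$-Lipschitz.*

(b) *Let $G_1,G_2$ be differentiable and $\mu$-strongly concave on $\mathcal Y$, with maximizers $y_1,y_2$. Put $\zeta=\|\nabla G_1(y_2)-\nabla G_2(y_2)\|$. Then $\|y_1-y_2\|\le\zeta/\mu$ and $G_1(y_1)-G_1(y_2)\le\zeta^2/(2\mu)$.*

*Proof of (b).* Optimality of $y_2$ gives $\langle\nabla G_1(y_2),y_1-y_2\rangle\le\zeta\|y_1-y_2\|$. By strong concavity and optimality of $y_1$, the left side is at least $\mu\|y_1-y_2\|^2$. It is also at least $G_1(y_1)-G_1(y_2)+\frac\mu2\|y_1-y_2\|^2$. ∎

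**Lemma 2 (Standard facts).**

(a) *Let $v_1,\dots,v_n$ be vectors in a ball of radius $R$, and let $J$ be a uniformly random $q$-subset of the indices. Then $\mathbb E\|\frac1q\sum_{i\in J}v_i-\frac1n\sum_iv_i\|^2\le R^2/q$.*

(b) *A ball of radius $R$ in $\mathbb R^k$ can be partitioned into at most $(1+4R/a)^k$ sets of diameter at most $a$.*

**Lemma 3 ([Ball, 1986]).** *If $U$ is uniform on $[-\frac12,\frac12]^N$ and $v$ is a unit vector, then $\langle v,U\rangle$ has density at most $\sqrt2$.*

**Lemma 4 (Wells's extension theorem for zero gradients; [Azagra et al., 2018, Theorem 3.4]).** *Let $E\subset\mathbb R^D$, and let $\varphi:E\to\mathbb R$ satisfy $|\varphi(u)-\varphi(v)|\le\frac M4\|u-v\|^2$. Then $\varphi$ extends to a function on $\mathbb R^D$ whose gradient is $M$-Lipschitz and vanishes on $E$.*

**Lemma 5 (von Neumann; see [Mycielski, 1964]).** *The interval $[0,1]$ contains a set that is homeomorphic to $\{0,1\}^{\mathbb N}$ and linearly independent over $\mathbb Q$.*

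## B Basic lemmata on the empirical game

### B.1 Lemmata for the upper bound

Assumptions 1–3 hold throughout this subsection.

**Lemma 6.** *We always have $\rho_S\le8\sigma/\mu$. Moreover, let $\hat x$ be stationary, $\hat y=y_S(\hat x)$ and $x\in\mathcal X$. Then:*

(a) $\operatorname{Gap}_S\le\Phi_S(\hat x)-\min_{x'}F_S(x',\hat y)\le\frac\beta2\rho_S^2$;

(b) $\|x-\hat x\|\le\max\{\rho_S,\ 2\operatorname{res}_S(x)/\mu\}$;

(c) $\Phi_S(x)-\min\Phi_S\le\operatorname{res}_S(x)^2/\mu+\beta\rho_S^2$.

*Proof.* Assumption 2 gives $|b_S-\bar b|\le2\sigma\|x-x'\|$. A bad pair has $\bar b-b_S>\frac\mu4\|x-x'\|^2$, so its length is less than $8\sigma/\mu$.

For all $x,x'\in\mathcal X$, Lemma 1(a) and the definition of the residual give
$$\Phi_S(x')\ge F_S(x',y_S(x))\ge\Phi_S(x)-\operatorname{res}_S(x)\|x'-x\|+b_S(x,x',y_S(x)).\tag{2}$$
Suppose one of the two points is stationary. If $\|x-x'\|>\rho_S$, the last term is at least $\frac\mu4\|x-x'\|^2$. Otherwise it is at least $-\frac\beta2\rho_S^2$, by smoothness.

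Applying (2) to the pair $(\hat x,x')$ gives the second inequality in (a). The first follows from Definition 1.

If $\|x-\hat x\|>\rho_S$, add (2) for the pairs $(x,\hat x)$ and $(\hat x,x)$. This gives $\frac\mu2\|x-\hat x\|^2\le\operatorname{res}_S(x)\|x-\hat x\|$, which proves (b).

For (c), take $\hat x$ to be a global minimizer. In both cases above, $b_S(x,\hat x,y_S(x))\ge\frac\mu4\|x-\hat x\|^2-\beta\rho_S^2$. Now use (2) and $at-\mu t^2/4\le a^2/\mu$. ∎

The next lemma is the main step.

**Lemma 7 (One scale).** *Let $q$ be an integer with $3456\kappa^2\le q\le n/(9\kappa)$, and put $r_q=2304\,\kappa\sigma\sqrt q/(\mu n)$. For $r>0$, let $\Lambda=1$ if $r\ge r_q$, and $\Lambda=3r_q/r$ otherwise. Then*
$$\Pr(r<\rho_S\le2r)\le2\,(7681\kappa^2)^{2d}\,\Lambda^{2d+m}\exp\Big(-\frac q{1152\kappa^2}\Big).$$

*Proof.* Put $\epsilon=3\sigma\sqrt q/(\mu n)$, so that $r_q=768\kappa\epsilon$. Let $J$ be a uniformly random $q$-subset of $\{1,\dots,n\}$, independent of $S$, and let $I$ be its complement. Then
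$$F_I-F_S=\frac q{n-q}(F_S-F_J),\qquad \frac q{n-q}\le\frac{9q}{8n}\le\frac1{8\kappa}.\tag{3}$$
In particular, $F_I-F_S$ has a $\frac\mu4$-Lipschitz gradient.

Let $x_I$ be the lexicographically smallest minimizer of $\Phi_I$, and put $R=4r+9\epsilon$. Define
$$\mathcal T=\big\{(x,x',y)\in\mathcal X^2\times\mathcal Y:\ x,x'\in B(x_I,R),\ \|x-x'\|\le2r,\ \|y-y_I(x)\|\le\epsilon\big\}.$$
This set depends only on $(z_i)_{i\in I}$. Let $\mathcal E$ be the event that some $\xi\in\mathcal T$ has $\bar b(\xi)-b_J(\xi)\ge\mu r^2/6$.

*Step 1: if $r<\rho_S\le2r$, then $\Pr(\mathcal E\mid S)\ge1/2$.*

Fix such an $S$, and choose a bad pair $(x,x')$ with $r<\|x-x'\|\le2r$. Let $\hat x$ be a stationary member of the pair. Put $\hat y=y_S(\hat x)$ and $\xi=(x,x',y_S(x))$. None of these depends on $J$. Consider the events

- (i) $\|\nabla(F_I-F_S)(\hat x,\hat y)\|\le\mu\epsilon$;
- (ii) $\|\nabla(F_I-F_S)(x,y_S(x))\|\le\mu\epsilon$;
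- (iii) $b_J(\xi)\le b_S(\xi)+\mu r^2/12$.

By (3), Lemma 2(a) and Markov's inequality, each of (i) and (ii) fails with probability at most
$$\Big(\frac{9q}{8n}\Big)^2\frac{\sigma^2}{q\mu^2\epsilon^2}=\frac9{64}.$$
Since $|b(\xi;z)|\le2\beta r^2$, event (iii) fails with probability at most $576\kappa^2/q\le1/6$. So all three hold with probability at least $1/2$. We show that together they imply $\mathcal E$.

Put $h=x_I-\hat x$, and suppose $\|h\|>2r$. The pair $(\hat x,x_I)$ is then not bad, so (2) gives
$$F_S(x_I,\hat y)-F_S(\hat x,\hat y)\ge\tfrac\mu4\|h\|^2 .$$
By (i) and the smoothness of $F_I-F_S$,
$$F_I(x_I,\hat y)-F_I(\hat x,\hat y)\ge\tfrac\mu8\|h\|^2-\mu\epsilon\|h\|.$$
On the other hand, (i) and Lemma 1(b) give
$$F_I(x_I,\hat y)\le\Phi_I(x_I)\le\Phi_I(\hat x)\le F_I(\hat x,\hat y)+\tfrac12\mu\epsilon^2 .$$
The last two inequalities force $\|h\|\le9\epsilon$. Thus $\|h\|\le\max\{2r,9\epsilon\}$ in every case, and $x,x'\in B(x_I,R)$.

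By (ii) and Lemma 1(b), $\|y_S(x)-y_I(x)\|\le\epsilon$. Hence $\xi\in\mathcal T$. The pair $(x,x')$ is bad, so $\bar b(\xi)-b_S(\xi)\ge\mu r^2/4$. With (iii), this gives $\mathcal E$.

*Step 2: $\mathcal E$ is unlikely.*

Condition on $J$ and $(z_i)_{i\in I}$. Then $\mathcal T$ is fixed, and $(z_i)_{i\in J}$ are $q$ independent draws from $\mathbb P$.

Put $\gamma=r/(192\kappa)$. Partition $B(x_I,R)$ into sets of diameter at most $\gamma/(2\kappa)$. Since $R\le5\max\{r,r_q\}$, Lemma 2(b) shows that $(7681\kappa^2\Lambda)^d$ sets suffice.

Partition $B(0,\epsilon)\subset\mathbb R^m$ into sets of diameter at most $\gamma/2$. If $r\ge r_q$, one set suffices. Otherwise $(1+2r_q/r)^m\le\Lambda^m$ sets suffice.

Classify the triples in $\mathcal T$ by the sets containing $x$, $x'$ and $y-y_I(x)$. There are at most $(7681\kappa^2)^{2d}\Lambda^{2d+m}$ classes. Because $y_I$ is $\kappa$-Lipschitz, two triples $\xi,\tilde\xi$ in one class differ by at most $\gamma$ in each of their three components.

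Write $v=x'-x$ and $G_t=\nabla_xf(x+tv,y;z)-\nabla_xf(x,y;z)$, so that $b(\xi;z)=\int_0^1\langle G_t,v\rangle\,dt$. Define $\tilde v$ and $\tilde G_t$ likewise. Then
$$\|G_t-\tilde G_t\|\le2\sqrt2\beta\gamma,\qquad\|\tilde G_t\|\le2\beta tr,\qquad\|v-\tilde v\|\le2\gamma .$$
It follows that
$$|b(\xi;z)-b(\tilde\xi;z)|\le(4\sqrt2+2)\beta\gamma r\le\mu r^2/24 .$$

Fix one representative of each nonempty class. On $\mathcal E$, some representative has $\bar b-b_J\ge\mu r^2/12$. Since $|b|\le2\beta r^2$ on $\mathcal T$, Hoeffding's inequality bounds the probability of this by $\exp(-q/(1152\kappa^2))$ for each representative.

A union bound now controls $\Pr(\mathcal E)$, and Step 1 gives $\Pr(r<\rho_S\le2r)\le2\Pr(\mathcal E)$. ∎

### B.2 Lemmata for the lower bound

Let $\mathcal H=\{u\in\mathbb Z_{\ge0}^{4n}:\sum_iu_i=n\}$ be the set of histograms of $n$ points from $\{1,\dots,4n\}$. Then $|\mathcal H|\le2^{5n}$.

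A *$q$-family* is a collection of subsets of $\mathcal H$, called clusters, with two properties. Each cluster lies within $\ell_1$-distance $n/2$ of a designated member, its center. Points in different clusters are at $\ell_1$-distance at least $q$.

**Lemma 8 (Clustering).** *Let $\nu$ be a probability measure on $\mathcal H$, let $d_1\ge1$ be an integer, and let $\delta\in(0,1/2]$. Put*
$$M=2^{d_1-1},\qquad q=\max\Big\{1,\ \frac{d_1-3+\log_2(1/\delta)}{12}\Big\}.$$
*There are $M$ $q$-families, possibly some of them empty, whose clusters together have $\nu$-measure at least $\delta$.*

*Proof.* If $q=1$, the singletons form a $q$-family that covers $\mathcal H$. Suppose $q>1$.

We first build one family of measure at least $2^{-12q-1}$. Start with $V=\mathcal H$. While $\nu(V)>1/2$, choose $u_0\in V$ with $\nu(\{u_0\})\ge2^{-5n-1}$, and put
$$B_i=\{u\in V:\|u-u_0\|_1\le iq\},\qquad l=\lfloor n/(2q)\rfloor+1 .$$
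Then $\nu(B_l)/\nu(B_0)\le2^{6n}\le2^{12ql}$, so some $i<l$ has $\nu(B_{i+1})\le2^{12q}\nu(B_i)$. Make $B_i$ a cluster with center $u_0$, and delete $B_{i+1}$ from $V$.

This cluster has radius at most $iq\le n/2$, and it is at distance more than $q$ from the remaining points. When the process stops, the deleted measure is at least $1/2$. The clusters therefore have measure at least $2^{-12q-1}$.

Repeat the construction $M$ times, each time with $\nu$ conditioned on the points not yet covered, and stop early if those have measure zero. The uncovered measure is at most
$$\exp(-M2^{-12q-1})=e^{-2\delta}\le1-\delta .\qquad∎$$

**Lemma 9 (Encoding).** *Let $k\ge1$ be an integer, let $q\ge1$, and put $\tau=e^{-12}\min\{q,\,ne^{-34n/k}\}$. There is a matrix $A\in\mathbb R^{k\times4n}$, with columns of norm at most $1$, such that $\|A(u-u')\|^2\ge\tau$ for all $u,u'\in\mathcal H$ with $\|u-u'\|_1\ge q$.*

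*Proof.* Draw the entries of $A$ independently and uniformly from $[-k^{-1/2},k^{-1/2}]$. Let $v\in\mathbb Z^{4n}$ have $\|v\|_1=\ell\in[q,2n]$, so that $\|v\|^2\ge\ell$.

The coordinates of $Av$ are independent, and by Lemma 3 each has density at most $\sqrt{k/(2\ell)}$. A ball of radius $\sqrt\tau$ in $\mathbb R^k$ has volume at most $(2\pi e\tau/k)^{k/2}$. Therefore
$$\Pr(\|Av\|^2<\tau)\le(9\tau/\ell)^{k/2}.$$
The number of such $v$ is at most $\binom{8n+\ell-1}{\ell}\le(28n/\ell)^\ell$.

Put $\alpha=n/k$ and $L=(2\ell/k)\log(112n/\ell)$. Since $\log t\le\sqrt t$, we have $L\le22\alpha\sqrt{\ell/n}$. There are two cases.

- If $\ell\le ne^{-2\alpha}$, then $L\le22\alpha e^{-\alpha}\le9$, so $\ell e^{-L}\ge e^{-9}q$.
- If $\ell>ne^{-2\alpha}$, then $L\le32\alpha$ because $\ell\le2n$, so $\ell e^{-L}\ge ne^{-34\alpha}$.

In both cases $9\tau\le\ell e^{-L}$, that is, $(9\tau/\ell)^{k/2}\le(\ell/(112n))^\ell$. The total failure probability is at most $\sum_{\ell\ge1}4^{-\ell}<1$. ∎

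**Lemma 10 (Smooth labels).** *Let $K\subset\mathbb R^D$ be compact and nonempty. Label its points by $0$ or $1$, so that points with different labels are at distance at least $3$. There is a function $\varphi:\mathbb R^D\to[-2,3]$ such that:*

- *$\nabla\varphi$ is $4$-Lipschitz and $\|\nabla\varphi\|\le4$;*
- *$\varphi$ equals the label of $w$ on $B(w,1)$, for every $w\in K$;*
- *$\varphi$ and $\nabla\varphi$ vanish at distance at least $2$ from $K$.*

*Proof.* Prescribe these values on the set $E$ of points whose distance from $K$ is at most $1$ or at least $2$. Points of $E$ with different values are at least $1$ apart, so Lemma 4 applies with $M=4$. Every point of $\mathbb R^D$ is within distance $1$ of $E$, where the gradient vanishes and the value is $0$ or $1$. The bounds on $\varphi$ and $\nabla\varphi$ follow. ∎

## C Proofs for Section 4

### Proof of Theorem 1

Put $q_0=\lceil C_0\kappa^2d_\delta\rceil$, $q_*=\lfloor n/(9\kappa)\rfloor$ and $a=1/(4608\kappa^2)$. Choose the absolute constant $C_0$ so large that every $q\ge q_0$ satisfies
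$$q\ge3456\kappa^2,\qquad 2(7681\kappa^2)^{2d}\le e^{2aq},\qquad 18\kappa q\le e^{aq},\qquad e^{-aq}\le\delta/4 .$$
For $C$ large, the hypothesis on $n$ gives $q_0\le q_*$. For $q_0\le q\le q_*$, Lemma 7 then reads
$$\Pr(r<\rho_S\le2r)\le\Lambda^{2d+m}e^{-2aq}.\tag{4}$$

*Large scales.* For $j\ge0$, apply (4) with $r=2^jr_{q_0}$ and $q=\min\{4^jq_0,q_*\}$. Then $r\ge r_q$, so $\Lambda=1$. Since $\rho_S\le8\sigma/\mu$, at most $n$ values of $j$ contribute. Also $n\le18\kappa q_*\le e^{aq_*}$. Hence
$$\Pr(\rho_S>r_{q_0})\le\sum_{j\ge0}e^{-2a4^jq_0}+ne^{-2aq_*}\le\frac\delta2 .$$

*Small scales.* Put $k=\lfloor aq_*/(4(d+m))\rfloor$. For $1\le j\le k$, apply (4) with $q=q_*$ and $r=2^{-j}r_{q_*}$, so that $\Lambda\le6^j$. This gives
$$\Pr(2^{-k}r_{q_*}<\rho_S\le r_{q_*})\le e^{-2aq_*}\sum_{j=1}^k6^{j(2d+m)}\le e^{-2aq_*+4k(d+m)}\le\frac\delta4 .$$

Since $r_{q_0}\le r_{q_*}$, we conclude that $\rho_S\le\min\{r_{q_0},2^{-k}r_{q_*}\}$ with probability at least $1-\delta$. Finally,
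$$r_{q_0}^2\le\frac{C\kappa^4\sigma^2d_\delta}{\mu^2n^2},\qquad r_{q_*}^2\le\frac{C\kappa\sigma^2}{\mu^2n},\qquad 4^{-k}\le4\exp\Big(-\frac{cn}{\kappa^3(d+m)}\Big).$$
This proves the bound on $\rho_S$. Lemma 6(a) gives the bound on $\operatorname{Gap}_S$. ∎

### Proof of Theorem 2

It suffices to treat $(\mu,\beta,\sigma)=(1,900,900)$. For the general case, put $L=\sigma/(900\mu)$, dilate the domains by $L$, and use the loss $\mu L^2f(x/L,y/L;z)$. This multiplies the gap by $\sigma^2/(900^2\mu)$.

*Step 1: clusters and encoding.*

Let $\mathbb P$ be uniform on $\{1,\dots,4n\}$, and let $\nu$ be the law of the sample histogram $u$. Let $\mathcal X$ and $\mathcal Y$ be the balls of radius $30$ centered at the origin. Put $d_1=\lceil d/2\rceil$, and write $x=(p,s)$ with $p\in\mathbb R^{d_1}$. The block $s$ is empty when $d=1$. The vector $\omega=(s,y)$ has dimension $k\ge(d+m)/2$.

Take the $M$ $q$-families from Lemma 8. The value of $q$ there satisfies $q\ge(d+\log(1/\delta))/30$.

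For a cluster $Q$, let $U_Q\subset\{1,\dots,4n\}$ be the support of its center. Then $\mathbb P(U_Q)\le1/4$. If $u\in Q$, the number of sample points outside $U_Q$ is at most half the $\ell_1$-distance from $u$ to the center, hence at most $n/4$. So
$$\frac1n\sum_{i=1}^n\mathbf 1\{z_i\in U_Q\}-\mathbb P(U_Q)\ge\frac12\qquad\text{whenever }u\in Q.\tag{5}$$

Take $A$ and $\tau$ from Lemma 9. Write the columns of $A$ as $a_z=(a_z^s,a_z^y)$, following the blocks of $\omega$. Put
$$\theta^2=\frac{\tau}{7200n^2}\le1,\qquad\Delta=\sqrt{800}\,\theta .$$
Then $3\Delta=\sqrt\tau/n$.

*Step 2: the loss.*

By a volume argument, the ball of radius $6$ in $\mathbb R^{d_1-1}$ contains $M=2^{d_1-1}$ points at mutual distance at least $3$. Prefixing the coordinate $3$ gives $v_1,\dots,v_M\in\mathbb R^{d_1}$ with $\|v_j\|^2\le45$. The $2M$ points $\pm v_j$ are at mutual distance at least $3$.

Let $K$ consist of the points $(\pm v_j,\,Au/(n\Delta))$, where $1\le j\le M$ and $u$ belongs to a cluster $Q$ of the $j$th family. Given $z$, label such a point by $\mathbf 1\{z\in U_Q\}$. Points with different first blocks are at least $3$ apart. By Lemma 9, so are points with the same first block and different clusters. Lemma 10 therefore provides a function $\varphi_z$. Define
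$$g_z(x,y)=100\,\theta^2\,\big(\varphi_z-\mathbb E_{z'}\varphi_{z'}\big)(p/\theta,\ \omega/\Delta).\tag{6}$$
This function has mean zero over $z$. It also satisfies:

- (G1) $|g_z|\le500\theta^2$ and $\|\nabla g_z\|\le800\theta$;
- (G2) $\nabla g_z$ is $800$-Lipschitz, and $\nabla_yg_z$ is $1$-Lipschitz in $y$;
- (G3) $g_z$ and $\nabla g_z$ vanish unless $\theta<|p_1|<5\theta$.

For $\lambda\in\{0,23\}$, set
$$f(x,y;z)=\|p\|^2+\|s-a_z^s\|^2-\|y-a_z^y\|^2+2\lambda p_1\,(y-a_z^y)_1-g_z(x,y).\tag{7}$$
The loss is $1$-strongly concave in $y$, and its gradient is $848$-Lipschitz. Its gradient noise is at most $2(2+2\lambda)+800\le896$. The population objective is quadratic with $\nabla_{xx}^2F=2I$. So Assumptions 1–3 hold.

Write $(\tilde s,\tilde y)=\omega-Au/n$, and let $g_S$ be the sample average of $g_z$. For a number $c_S$ that depends only on $S$,
$$F_S=c_S+\|p\|^2+\|\tilde s\|^2-\|\tilde y\|^2+2\lambda p_1\tilde y_1-g_S.\tag{8}$$
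For the rest of this proof take $\lambda=23$.

*Step 3: the min-max value is at least $c_S$.*

Fix $x$. If $|p_1|\notin(\theta,5\theta)$, take $\tilde y=0$. Then (G3) gives $F_S\ge c_S$. Otherwise take $\tilde y=23\theta\operatorname{sgn}(p_1)e_1$, where $e_1$ is the first basis vector. By (G1),
$$F_S\ge c_S-529\theta^2+1058\theta^2-500\theta^2\ge c_S .$$
Both choices lie in $\mathcal Y$, because $\|Au/n\|\le1$.

*Step 4: the max-min value is smaller.*

With probability at least $\delta$, the histogram $u$ lies in a cluster of some family $j$. Suppose it does, and consider the two points of $\mathcal X$ with $p=\pm\theta v_j$ and $\tilde s=0$.

If $\|\tilde y\|\le\Delta$, then (5) and Lemma 10 give $g_S\ge50\theta^2$ at both points. If $\|\tilde y\|>\Delta$, then $\|\tilde y\|^2+g_S\ge300\theta^2$ by (G1). So at both points, and for every $y$,
$$\|p\|^2-\|\tilde y\|^2-g_S\le-5\theta^2.\tag{9}$$
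Given $y$, choose the sign of $p$ so that $p_1\tilde y_1\le0$. Then (8) gives $\min_xF_S(x,y)\le c_S-5\theta^2$.

Steps 3 and 4 show that $\operatorname{Gap}_S\ge5\theta^2=\tau/(1440n^2)$. The lower bounds on $q$ and $k$ turn this into (1). ∎

### Proof of Theorem 3

Let $z$ be a uniform random sign, $\mathcal X=[-2,2]$, $\mathcal Y=[-1,1]$ and $a=1/(350\sqrt n)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $0$ on $[-32,32]$ and to $1$ outside $(-34,34)$. Put
$$\psi(u,v)=\chi(u)\big(\sin(10u)\sin v-\sin^2(10u)\big),$$
$$f(x,y;z)=x^2-y^2-2zx+a^2\psi(x/a,y/a).$$
The second derivatives of $\psi$ are bounded, and $|\partial_v^2\psi|\le1$. So Assumptions 1 and 2 hold with the stated constants.

We have $|\psi|\le2$ and $|\partial_u\psi|\le22$, and $\psi$ vanishes for $|u|\le32$. Consequently
$$|\partial_xF(x,y)|\ge|x|,\qquad \tfrac12x^2\le F(x,y)-F(0,y)\le2x^2 .$$
This gives the PL condition with $\mu_x=1/4$. Since $F(0,y)=-y^2$, the unique saddle point of $F$ is $(0,0)$.

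With $\bar z$ the sample mean,
$$F_S+\bar z^2=(x-\bar z)^2-y^2+a^2\psi(x/a,y/a).$$
Given $x$, let $w=\chi(x/a)\sin(10x/a)\in[-1,1]$ and take $y=aw/2$. Then
$$F_S+\bar z^2\ge a^2\big(w\sin(w/2)-w^2/4-|w|\big)\ge a^2\big(w^2/5-|w|\big)\ge-0.8a^2 .$$

Now suppose $|\bar z|\ge35a$. Given $y$, there is $x$ within $\pi a/10$ of $\bar z$ such that $|\sin(10x/a)|=1$ and $\sin(10x/a)\sin(y/a)\le0$. At this point $\chi=1$, so
$$F_S+\bar z^2\le a^2(\pi^2/100-1)\le-0.9a^2 .$$
Hence $\operatorname{Gap}_S\ge a^2/10$.

Finally, $\mathbb E[n\bar z^2]=1$ and $\mathbb E[(n\bar z^2)^2]\le3$. The Paley–Zygmund inequality gives
$$\Pr(|\bar z|\ge35a)=\Pr(n\bar z^2\ge0.01)\ge0.99^2/3>0.3 .\qquad∎$$

## D Proofs for Section 5

### D.1 Empirical saddle point

**Proof of Theorem 4.** Let $\mathcal Z\subset[0,1]$ be the set from Lemma 5, and let $\mathbb P$ be the image of the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$. Take $\mathcal X=\mathcal Y=[-30,30]$.

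For each $n$, use cylinder sets to partition $\mathcal Z$ into finitely many compact cells of measure at most $1/(4n)$. For $S\in\mathcal Z^n$, let $U(S)$ be the union of the cells that meet $S$. It contains the whole sample and has measure at most $1/4$.

For each possible value $U$, let $K_{n,U}$ be the set of sample means of those $S\in\mathcal Z^n$ with $U(S)=U$. For fixed $n$, these are finitely many compact sets. They are pairwise disjoint, because linear independence over $\mathbb Q$ implies that the mean determines the sample up to order.

Put $\theta_0=1$. For $n\ge1$, choose $0<\theta_n\le\theta_{n-1}/6$ so small that the sets $K_{n,U}$ are at least $3\Delta_n$ apart, where $\Delta_n=\sqrt{800}\,\theta_n$. Apply Lemma 10 to the points $(\pm3,t/\Delta_n)$, $t\in K_{n,U}$, with labels $\mathbf 1\{z\in U\}$. The labels depend on $z$ only through its cell, so we choose one function per cell. Define $g_{n,z}$ by (6), with $p=x$, $\omega=y$ and scales $\theta_n,\Delta_n$. Set
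$$f(x,y;z)=x^2-(y-z)^2+46\,x(y-z)-\sum_{l\ge1}g_{l,z}(x,y).$$

By (G3), the summands are supported in the disjoint strips $\theta_l\le|x|\le5\theta_l$. So every partial sum satisfies (G2) and has gradient of norm at most $800$. By (G1), the series converges uniformly together with its gradient, and the limit has the same properties. As in (7), Assumptions 1–3 hold with $(\mu,\beta,\sigma)=(1,900,900)$, and $F$ is quadratic.

Fix $n$ and $S\in\mathcal Z^n$. Identity (8) holds with $\lambda=23$ and $\tilde y=y-\bar z$. For each $x$, at most one summand is active. Step 3 of the proof of Theorem 2, applied at the scale of that summand, gives $\min_x\max_yF_S\ge c_S$.

At $x=\pm3\theta_n$ only the $n$th summand is active, and (5) holds with $U(S)$ in place of $U_Q$. Step 4 then gives $\max_y\min_xF_S\le c_S-5\theta_n^2$. Hence $\operatorname{Gap}_S>0$. ∎

**Proof of Theorem 5.** Part 1 follows from Lemma 6(a) and (b).

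For part 2, Assumption 2 gives $\|\nabla F_S-\nabla F_{S'}\|\le2\sigma/n$ everywhere. By Lemma 1,
$$\|\nabla\Phi_S-\nabla\Phi_{S'}\|\le(1+\kappa)\frac{2\sigma}n\le\frac{4\kappa\sigma}n .$$
So $\operatorname{res}_S(\hat x')\le4\kappa\sigma/n$, and Lemma 6(b) applies.

For part 3, let $Q=\nabla_{xx}^2F_S(\hat x,\hat y)$. Taylor's theorem gives
$$\big|b_S(\hat x,\hat x+h,\hat y)-\tfrac12h^\top Qh\big|\le\tfrac H6\|h\|^3 .$$
Every $h$ of norm $2\bar\rho$ is feasible, and the pair $(\hat x,\hat x+h)$ is not bad. Hence $\frac12Q\succeq(\mu/4-H\bar\rho/3)I$. For $0<\|h\|\le\bar\rho$, it follows that
$$b_S(\hat x,\hat x+h,\hat y)\ge(\mu/4-H\bar\rho/2)\|h\|^2>0 .$$
For longer feasible $h$, the remainder is positive by Definition 2.

By (2), $\hat x$ is therefore the unique minimizer of $F_S(\cdot,\hat y)$. Also $\hat y$ is the unique maximizer of $F_S(\hat x,\cdot)$. So $(\hat x,\hat y)$ is a saddle point. It is the only one, since the set of saddle points is a product set. ∎

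### D.2 Gradient descent ascent

**Proof of Theorem 6.** Write $\eta=\eta_x$, $e_t=\|y_t-y_S(x_t)\|$ and $\ell_t=\|x_{t+1}-x_t\|$. Put
$$V_t=\Phi_S(x_t)-\min\Phi_S+\mu e_t^2 .$$
We combine the tracking argument of Lin et al. [2020] with Lemma 6(c).

The map $y\mapsto\Pi_{\mathcal Y}(y+\nabla_yF_S(x_t,y)/\beta)$ is a $(1-1/\kappa)$-contraction with fixed point $y_S(x_t)$. By Lemma 1(a), $e_{t+1}\le(1-1/\kappa)e_t+\kappa\ell_t$. Convexity of the square gives
$$e_{t+1}^2\le(1-1/\kappa)e_t^2+\kappa^3\ell_t^2.\tag{10}$$
The projection inequality and the smoothness of $\Phi_S$ give
$$\Phi_S(x_{t+1})\le\Phi_S(x_t)-\ell_t^2/\eta+\beta e_t\ell_t+\kappa\beta\ell_t^2 .$$
Use $\beta e_t\ell_t\le\frac\mu{2\kappa}e_t^2+\frac{\kappa^2\beta}2\ell_t^2$ and $1/(2\eta)\ge8\kappa^2\beta$. Together with (10), these yield
$$V_t-V_{t+1}\ge D_t:=\frac\mu{2\kappa}e_t^2+\frac{\ell_t^2}{2\eta}.\tag{11}$$

Next, $(x_t-x_{t+1})/\eta-\nabla_xF_S(x_t,y_t)$ belongs to $N_{\mathcal X}(x_{t+1})$. Therefore
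$$\operatorname{res}_S(x_{t+1})\le\ell_t/\eta+2\kappa\beta\ell_t+\beta e_t\le2\ell_t/\eta+\beta e_t .$$
By Lemma 6(c), (10) and $1/(\mu\eta)\le64\kappa^3$,
$$V_{t+1}-\beta\rho_S^2\le\frac{8\ell_t^2}{\mu\eta^2}+3\kappa^2\mu e_t^2+\kappa^2\beta\ell_t^2\le1025\kappa^3D_t .$$
Combining this with (11) gives
$$V_{t+1}-\beta\rho_S^2\le\Big(1-\frac1{1025\kappa^3+1}\Big)\big(V_t-\beta\rho_S^2\big).$$
Iterate, and use $\rho_S\le\bar\rho$. ∎

**Proof of Theorem 7.** Use the loss (7) with $\lambda=0$. By (G3), $\nabla_pf(x,y;z)=0$ whenever $p=0$, for every $z$. Projection onto the ball $\mathcal X$ preserves $p=0$. So every iterate of GDA or SGDA started at the origin has $p=0$.

For $|p_1|\le\theta$, identity (8) gives $\Phi_S(x)=c_S+\|p\|^2+\|\tilde s\|^2$. Hence $\Phi_S(x_T)\ge c_S$ for all $T$, and the point with $p=0$ and $\tilde s=0$ is a strict local minimizer.

With probability at least $\delta$, the histogram lies in a cluster of some family $j$. At $p=\theta v_j$ and $\tilde s=0$, inequality (9) then gives $\Phi_S\le c_S-5\theta^2$. So the error of every iterate is at least $5\theta^2$. Rescaling as in the proof of Theorem 2 gives the right side of (1). ∎
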